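# A SQUARE ROOT LAW FOR THE ENDPOINT ERROR IN CONCAVE REGRESSION

Claude

*Autonomous unpublished manuscript*

Let $m$ be continuous and concave on $[0,1]$, and let $m_n$ be its concave least squares estimator. The observation points are independent and uniform, and the errors are i.i.d. with mean zero and finite positive variance. Hanson and Pledger proved that $\limsup[m_n(0)-m(0)]\le0$ almost surely. We investigate how much lower this bound can be pushed. For small $a\ge0$ and large $n$, the probability that $m_n(0)\ge m(0)-a$ has exact order $(a+\varepsilon_n)^{1/2}$, where $\varepsilon_n\to0$ is given explicitly in terms of $m$. If $m$ is Hölder continuous at $0$, then almost surely $m_n(0)<m(0)-(\log n)^{-\gamma}$ for all large $n$ if and only if $\gamma>2$. Some continuous $m$ are nevertheless overestimated at $0$ infinitely often. If $m'(0+)$ is finite, then almost surely $m_n'(0+)>n(\log n)^{-\gamma}$ for all large $n$ if and only if $\gamma>6$.

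*Key words and phrases.* Concave regression, boundary behavior, lower bound, integral test, integrated random walk.

## 1. Introduction and summary

The height and slope of a fitted concave or convex curve at the origin often have a meaning of their own, such as a fixed cost or an initial marginal product. Least squares is known to be unreliable there. We measure how seldom it succeeds, both for one sample size and along a growing sample. We assume the following throughout.

(A1) The function $m$ is continuous and concave on $[0,1]$.

(A2) The points $t_1,t_2,\dots$ are independent and uniform on $[0,1]$.

(A3) $Y_i=m(t_i)+Z_i$, where the $Z_i$ are i.i.d. and independent of the $t_i$, with $EZ_1=0$ and $0<EZ_1^2=\sigma^2<\infty$.

Let $m_n$ be the concave least squares fit to the first $n$ observations. Hanson and Pledger [7] treated a class of fixed designs which contains almost every realization of (A2). They obtained strong uniform consistency on compact subintervals of $(0,1)$, together with two one-sided statements which reach the boundary:

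$$\limsup_n\max_{0\le t\le1}[m_n(t)-m(t)]\le0,\qquad \liminf_n m_n'(0+)\ge m'(0+)\quad\text{a.s.}\tag{1.1}$$

They also noted that, with probability bounded away from zero, the fit at the leftmost point is too small by a fixed amount. Ghosal and Sen [5] proved that $m_n(0)$ is inconsistent and that $m_n'(0+)$ is unbounded in probability. Liao, Dai, Lim and Kuosmanen [9] extended both facts to several dimensions. These statements leave open whether the estimator is also accurate, or too large, with probability bounded away from zero. We know of no earlier result giving the order of that probability, or the almost sure thresholds below.

For $0<h<1$ let

$$\rho(h)=m(h)-h\,m'(h+)-m(0),$$

the height above $m(0)$ at which the right tangent at $h$ meets the vertical axis. With $\inf\emptyset=1$, put

$$h_n=\inf\{h\in(0,1):nh\rho(h)^2\ge1\},\qquad\varepsilon_n=(nh_n)^{-1/2}.\tag{1.2}$$

The sequence $\varepsilon_n$ decreases to zero (Lemma 10).

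**THEOREM 1.** *There are positive constants $c,C,\varepsilon_0$, depending only on the law of $Z_1$, such that whenever $a\ge0$ and $a+\varepsilon_n\le\varepsilon_0$,*

$$c(a+\varepsilon_n)^{1/2}\le P\{m_n(0)>m(0)-a\}\le P\{m_n(0)\ge m(0)-a\}\le C(a+\varepsilon_n)^{1/2}.$$

Thus $m_n(0)<m(0)$ with probability tending to one, for every $m$. Taking $a=0$ gives the following orders.

| $m$ near $0$ | $\varepsilon_n$ | $P\{m_n(0)\ge m(0)\}$ |
|---|---|---|
| affine | $n^{-1/2}$ | $n^{-1/4}$ |
| $m''$ continuous, $m''(0)<0$ | $n^{-2/5}$ | $n^{-1/5}$ |
| $t^\beta$, $0<\beta<1$ | $n^{-\beta/(2\beta+1)}$ | $n^{-\beta/(4\beta+2)}$ |

**THEOREM 2.** *Let $a_n\ge0$ be nonincreasing.*

(a) *If $\sum n^{-1}(a_n+\varepsilon_n)^{1/2}=\infty$, then $P\{m_n(0)>m(0)-a_n\text{ i.o.}\}=1$.*

(b) *If $\sum_{n\ge3}n^{-1}(a_n+\varepsilon_n)^{1/2}(\log\log n)^4<\infty$, then $P\{m_n(0)\ge m(0)-a_n\text{ i.o.}\}=0$.*

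Two consequences, verified in Section 5, locate the limit of (1.1). First, if $m$ is Hölder continuous at $0$, of any positive order, then

$$P\{m_n(0)<m(0)-(\log n)^{-\gamma}\text{ for all large }n\}=\begin{cases}1,&\gamma>2,\\0,&\gamma\le2.\end{cases}\tag{1.3}$$

Second, continuity alone does not even determine the eventual sign of the error. For $\gamma>0$ and $m(t)=(\gamma+1-\log t)^{-\gamma}$, with $m(0)=0$,

$$P\{m_n(0)>m(0)\text{ i.o.}\}=\begin{cases}0,&\gamma>2,\\1,&\gamma\le2.\end{cases}\tag{1.4}$$

The reason for these exponents is that an accurate endpoint value forces an integrated random walk of the errors to stay nonnegative for a long time. Such a walk does so for $k$ steps with probability of order $k^{-1/4}$. Sinai [10] proved this for simple walks, and Dembo, Ding and Gao [2] proved it under finite variance. An error of size $a$ corresponds to $k=a^{-2}$. The main work is to prove a converse to this implication, and to control all sample sizes between $n$ and $2n$ at once.

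Section 2 contains a deterministic bound for $m_n$. Section 3 proves the theorems, Section 4 treats the slope, and Section 5 discusses the examples and assumptions. The letters $c,C$ denote positive constants depending only on the law of $Z_1$. In the lemmas, "large" means larger than such a constant.

## 2. The estimators

Let $x_1<\dots<x_n$ be the ordered points, which almost surely are distinct and lie in $(0,1)$. Let $Y_{(i)}$ be the response at $x_i$. The values $m_n(x_i)$ minimize $\sum[Y_{(i)}-g(x_i)]^2$ over concave $g$. As in [7], we interpolate linearly and prolong the two outer segments. A *knot* is a point at which the slope of $m_n$ changes, so all knots are among $x_2,\dots,x_{n-1}$.

Put $r_i=Y_{(i)}-m_n(x_i)$. If $m_n+\lambda\Delta$ is concave for some $\lambda>0$, then $\sum r_i\Delta(x_i)\le0$. Affine functions and the functions $\pm(x-\cdot)^+$ give the standard conditions ([6], Lemma 2.6)

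$$R(x):=\sum r_i(x-x_i)^+\ge0,\quad\text{with equality at knots and outside }(x_1,x_n).\tag{2.1}$$

Let $a<b$ be zeros of $R$. The left derivative of $R$ at a zero is nonpositive, and the right derivative is nonnegative. Comparing jumps of slopes therefore gives

$$R(x)I_{[a,b]}(x)=\sum w_ir_i(x-x_i)^+,$$

where $0\le w_i\le1$, with $w_i=1$ for $x_i\in(a,b)$ and $w_i=0$ for $x_i\notin[a,b]$. Taking $x$ large shows that $\sum w_ir_i=\sum w_ir_ix_i=0$. Consequently

$$\sum w_ir_i\Delta(x_i)\le0\tag{2.2}$$

whenever $\Delta$ is an affine function minus a nonnegative multiple of $(p-\cdot)^+$.

For $0<h\le1$ define

$$\|\varphi\|_h=\sup_{0\le x\le1}|\varphi(x)|/\max(x,h),\qquad N_n(x)=\#\{i\le n:t_i\le x\}.$$

Call the design *$h$-regular* if $\|N_n(x)-nx\|_h\le n/400$. It is then $h'$-regular for all $h'\in[h,1]$.

The next proof uses piecewise linear perturbations in the manner of [3] and [4], and a truncation like that in Lemma 6 of [7].

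**LEMMA 1.** *There is an absolute constant $A\ge1$ with the following property. Let the design be $h$-regular and let $\theta>0$. Let $\mu$ be continuous and concave, and let $\ell$ be affine, with $\ell\ge\mu$ on $[0,1]$ and $\ell\le\mu+\theta$ on $[0,h]$. Put $d_i=Y_{(i)}-\mu(x_i)$ and $D(x)=\sum_{x_i\le x}d_i$. If $\|D\|_h\le n\theta$, then*

$$m_n\le\ell+A\theta\ \text{ on }[0,1],\qquad m_n\ge\ell-A\theta\ \text{ on }[h/3,2h/3].$$

PROOF. Constants in this proof are absolute. Subtracting $\ell$ from the data, we may assume $\ell=0$. Write $b^*=\max(b,h)$. Summation by parts and regularity give two facts.

(i) If $g_i=0$ for $x_i>b$, and the sequence $g_1,\dots,g_n,0$ has variation $V$, then $|\sum g_id_i|\le n\theta b^*V$.

(ii) The interval $[0,b]$ contains at most $2nb^*$ points. An open subinterval $I$ with $|I|\ge b^*/100$ contains at least $n|I|/2$ points.

Let $v=\mu-m_n$, let $J$ be $[0,h/3]$ or $[2h/3,h]$, and let $v_0=\min_Jv$. We claim that $v_0\le C\theta$, and may suppose $v_0>0$.

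If the two outer thirds of $J$ contain zeros $a,b$ of $R$, apply (2.2) with $\Delta=1$. Since $r_i=v(x_i)+d_i$, facts (i) and (ii) give $v_0nh/18\le2n\theta h$, as required.

Otherwise let $p$ be the midpoint of an outer third containing no zero, and let $a<p<b$ be the nearest zeros. Then $p-a\ge h/18$ and $b-p\ge b^*/18$. There is no knot in $(a,b)$, so $v$ is concave on $[a,b]$.

Let $\Delta$ be affine on each side of $p$, with $\Delta(p)=v(p)$. On the right, let it vanish at $b$ if $v(b)\ge0$, and at the zero of $v$ in $(p,b)$ otherwise. Define it on the left in the same way. Then $\Delta$ is concave and lies between $0$ and $v$ on $[a,b]$. By (2.2),

$$\sum w_i\Delta(x_i)^2\le-\sum w_id_i\Delta(x_i).$$

Let $U_1$ and $U_2$ be the maxima of $|\Delta|$ on $[a,p]$ and $[p,b]$. The modulus of an affine function is at least half its maximum on a quarter of its interval. Applying (i) and (ii) to the two pieces gives

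$$hU_1^2+b^*U_2^2\le C\theta(hU_1+b^*U_2).$$

Since $U_1,U_2\ge v_0$, the claim follows. Concavity now yields $m_n\ge-A_1\theta$ on $[h/3,2h/3]$, with $A_1$ absolute.

For the upper bound put $u=(m_n+A_1\theta)^+$ and $U=\max u$. The set $\{m_n\ge-A_1\theta\}$ is an interval $[a,b]\supset[h/3,2h/3]$, so its length is at least $b^*/3$. On it $u$ is concave, and hence at least $U/2$ on a subinterval of half the length. Since $m_n-u=\min(m_n,-A_1\theta)$ is concave, $\sum r_iu(x_i)\ge0$. As $\mu\le0$, this implies

$$\sum u(x_i)^2\le\sum d_iu(x_i)+A_1\theta\sum u(x_i).$$

By (i) and (ii), $cU^2nb^*\le C\theta Unb^*$. Thus $U\le C\theta$. ∎

## 3. Proofs of the main theorems

Define

$$T_n(x)=\sum_{i\le n}Z_iI\{t_i\le x\},\qquad W_n(x;\alpha)=\sum_{i\le n}(Z_i+\alpha)(x-t_i)^+,$$

and the events

$$F_n(y,\alpha)=\{W_n(x;\alpha)\ge0\text{ for }0\le x\le y\},\qquad F_n^*(y,\alpha)=\bigcup_{\nu=n}^{2n}F_\nu(y,\alpha).$$

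These events increase with $\alpha$ and decrease with $y$. They belong to the $\sigma$-field $\mathcal G_y$ generated by the variables $(t_i,Z_i)I\{t_i\le y\}$.

**LEMMA 2.** (a) *If $nh\ge1$, then outside an event of probability at most $Ce^{-cnh}$ the design $t_1,\dots,t_\nu$ is $h$-regular for every $\nu\in[n,2n]$.*

(b) *If $0<y<z\le1$, then*

$$E\Big[\max_{\nu\le2n}\sup_{y\le x\le z}(T_\nu(x)-T_\nu(y))^2\,\Big|\,\mathcal G_y\Big]\le Cnz.$$

PROOF. By the maximal form of Bernstein's inequality,

$$P\Big\{\max_{\nu\le2n}|N_\nu(x)-\nu x|>n\max(x,h)/1000\Big\}\le2e^{-cn\max(x,h)}.$$

Sum over the multiples $x$ of $h/2000$ in $[0,1]$, and use monotonicity of $N_\nu$ between them. This proves (a).

For (b), condition also on all the $t_i$. The errors at points of $(y,z]$ remain i.i.d. Doob's inequality, first in $\nu$ and then in $x$, gives the bound $16\sigma^2[N_{2n}(z)-N_{2n}(y)]$. Given $\mathcal G_y$, the bracket has mean at most $2n(z-y)/(1-y)\le2nz$. ∎

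Let $\eta_i,e_i$, $i\in\mathbb Z$, be independent, with $\eta_i$ standard exponential and $e_i$ distributed as $Z_1$. For real $\alpha$ put $\xi_i=e_i+\alpha$, and define $S_i,\Gamma_i$ by

$$S_0=\Gamma_0=0,\qquad S_i-S_{i-1}=\xi_i,\qquad\Gamma_{i+1}-\Gamma_i=\eta_i.$$

For integer $k$ and $z\ge0$ let

$$p(k,\alpha,z)=P\Big\{\sum_{i=0}^j\eta_i(z+S_i)\ge0\text{ for }0\le j\le k\Big\},\qquad p(k,\alpha)=p(k,\alpha,0).$$

The following argument is that of Dembo, Ding and Gao ([2], Section 3). We give it in full because we need random spacings and a drift. It uses Harris's inequality: increasing events of independent variables are nonnegatively correlated.

**LEMMA 3.** (a) *For $k\ge1$ and $\alpha\ge0$, $\ p(k,\alpha)^2\le(\alpha+4\sigma k^{-1/2})/EZ_1^+$.*

(b) *For large $K$, $\ p(K,-K^{-1/2})\ge cK^{-1/4}$.*

PROOF. Let $\Phi$ be continuous with slope $S_i$ on $[\Gamma_i,\Gamma_{i+1}]$. Let $I_i$ be the set of $s$ for which $\Gamma_i$ minimizes $\Phi(x)-sx$ over $[\Gamma_{i-k-1},\Gamma_{i+k+1}]$. Such an $s$ has the form $S_i-z$ with $0\le z\le\xi_i$. Given $\xi_i$ and $z$, the conditions to the right and to the left of $\Gamma_i$ are independent. Hence the expected length of $I_i$ is

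$$\bar I=E\int_0^{\xi_1^+}p(k,\alpha,z)\,p(k,\alpha,\xi_1-z)\,dz.\tag{3.1}$$

Two of the sets $I_1,\dots,I_k$ can share only the slope of the corresponding chord of $\Phi$. All of them lie between the smallest and the largest of $S_0,\dots,S_k$. For $\alpha\ge0$, Doob's inequality thus gives $k\bar I\le k\alpha+4\sigma\sqrt k$. Since $\bar I\ge p(k,\alpha)^2EZ_1^+$, part (a) follows.

For (b) put $\alpha=-K^{-1/2}$, and let $k$ minimize $j^{1/4}p(j,\alpha)$ over $1\le j\le K$. It suffices to bound this minimum below. For large $K$ we have $p(j,\alpha)\ge P\{\xi_1\ge0\}^j\ge c_0^j$ with $c_0>0$. We may therefore assume $k\ge k_0$, where $k_0$ is a constant large enough for the limit theorems used below.

By Donsker's theorem, with probability at least $c$ we have $S_i\le\sqrt k$ for $0\le i\le k$ and $S_i\ge2\sqrt k$ for $2k\le i\le3k$. On this event, for each $s\in(\sqrt k,2\sqrt k)$, the minimum of $\Phi(x)-sx$ over $[\Gamma_0,\Gamma_{3k+1}]$ is attained at some $\Gamma_i$ with $k<i\le2k$. Then $s\in I_i$. Therefore

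$$ck^{-1/2}\le\bar I\le E[\xi_1^+\,p(k,\alpha,\xi_1^+)^2].\tag{3.2}$$

For $k_0\le j\le K$ the central limit theorem gives $P\{S_j\ge\sqrt j\}\ge c$. Split the walk at step $j$, and apply Harris's inequality to its first part, conditionally on the spacings. This yields

$$p(k,\alpha)\ge p(j+k,\alpha)\ge c\,p(j,\alpha)\,p(k,\alpha,\sqrt j).\tag{3.3}$$

By the choice of $k$ it follows that $p(k,\alpha,z)\le Cz^{1/2}k^{-1/4}$ for $\sqrt{k_0}\le z\le\sqrt k$. The same bound is trivial for $z>\sqrt k$.

Now split the expectation in (3.2) at $\xi_1=\sqrt J$, where $J$ is an integer with $k_0\le J\le K$. Using (3.3) with $j=J$ on the lower part, we obtain

$$ck^{-1/2}\le C\sqrt J\,c_0^{-2J}p(k,\alpha)^2+Ck^{-1/2}E[Z_1^2;Z_1>\sqrt J].$$

Fix $J$ so large that the last term is at most half the left side. Then $p(k,\alpha)\ge ck^{-1/4}$. ∎

From now on $k$ need not be an integer.

**LEMMA 4.** (a) *If $0<k\le n$, then $P(F_n(k/n,k^{-1/2}))\le Ck^{-1/4}$.*

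(b) *If $k$ is large and $k\le n/3$, then*

$$P\big(F_n(k/n,-\tfrac12k^{-1/2})\cap\{x_1\ge1/(2n)\}\big)\ge ck^{-1/4}.$$

PROOF. We may assume $k$ large in both parts. Realize $x_i$ as $\Gamma_i/\Gamma_{n+1}$, with error $e_i$ and with $x_{n+1}=1$. Then

$$W_n(x_{j+1};\alpha)=\Gamma_{n+1}^{-1}\sum_{i=1}^j\eta_iS_i,$$

and $W_n$ is linear between consecutive points. So $F_n(x_{j+1},\alpha)$ has probability $p(j,\alpha)$ and is independent of $\eta_0$.

Outside an event of probability $Ce^{-ck}$ we have $x_{\lfloor k/2\rfloor+1}\le k/n$, and in case (b) also $x_{\lceil2k\rceil+1}\ge k/n$ and $\Gamma_{n+1}\le2n$. Apply Lemma 3, intersecting with $\{\eta_0\ge1\}$ for (b). ∎

The next lemma allows the sample size to vary. New observations can destroy nonnegativity, but over a short stretch of sample sizes the damage is slight. We repair it by raising a few errors. Paying for such a repair through Hölder's inequality is familiar from Gaussian barrier problems; see [1].

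**LEMMA 5.** *If $k$ is large and $k\le n$, then $P(F_n^*(k/n,k^{-1/2}))\le Ck^{-1/4}(\log k)^4$.*

PROOF. Put $\alpha=k^{-1/2}$, $L=\log k$ and $y_0=BL^4/n$. A large constant $B$, and then a small constant $\beta$, are chosen below. Let $\mathcal Y$ consist of the numbers $2^ly_0\le k/n$, $l\ge0$. It has at most $2L$ elements.

Cover the integers in $[n,2n]$ by at most $CL^4$ blocks, each of length at most $\beta n/L^4$. Fix a block, let $n'\le2n$ be its last element, and let $\tau$ be the first $\nu$ in it for which $F_\nu(k/n,\alpha)$ occurs. We must show that $P\{\tau\text{ exists}\}\le Ck^{-1/4}$.

Condition on $\tau$ and the first $\tau$ observations, and put $T'=T_{n'}-T_\tau$. The probability that some $t_i$ with $\tau<i\le n'$ lies in $[0,y_0]$ is at most $\beta B$. For $y\in\mathcal Y$, Kolmogorov's inequality gives

$$P\Big\{\sup_{x\le2y}|T'(x)|>L^{-3/2}\sqrt{ny}\Big\}\le2\sigma^2\beta/L.$$

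Take $\beta(B+4\sigma^2)\le\frac12$. With conditional probability at least $\frac12$ none of these events occurs, and integration of $T'$ then gives

$$W_{n'}(x;\alpha)\ge-L^{-3/2}n^{1/2}x^{3/2}I\{x>y_0\}\qquad(0\le x\le k/n).\tag{3.4}$$

It remains to bound the probability of (3.4) by $Ck^{-1/4}$.

Let $\pi(t)=L^{-1}(nt)^{-1/2}$ on $[1/n,k/n]$, and $\pi(t)=0$ elsewhere. Independently for each $i\le n'$, replace $Z_i$ with probability $\pi(t_i)$ by $\max(Z_i,Z_i')$, where $Z_i'$ is an independent copy. Let $\widetilde W\ge W_{n'}(\cdot;\alpha)$ be the resulting function.

Fix $b>0$ with $P\{Z_1'-Z_1\ge b\}>0$. For $y\in\mathcal Y$, count the points of $[y/4,y/2]$ whose error has risen by at least $b$. This count is binomial with mean at least $c\sqrt{ny}/L\ge c\sqrt B\,L$, where $c$ does not depend on $B$. Choose $B$ so large that, by Chernoff's bound, all these counts are at least half their means with probability at least $1-1/k$. In that case

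$$\widetilde W(x)-W_{n'}(x;\alpha)\ge cL^{-1}n^{1/2}x^{3/2}\qquad(y_0\le x\le k/n).$$

For large $k$ this exceeds the deficit in (3.4). Hence (3.4) has probability at most $1/k+P\{\widetilde W\ge0\text{ on }[0,k/n]\}$.

The law of $\max(Z_1,Z_1')$ has a density $1+\varphi$ with respect to that of $Z_1$, where $|\varphi|\le1$ and $E\varphi(Z_1)=0$. The modified sample therefore has density

$$X=\prod_{i\le n'}[1+\pi(t_i)\varphi(Z_i)]$$

with respect to the original one. Since $(1+u)^L\le1+Lu+L^2u^2$ for $|u|\le1/L$,

$$EX^L\le\Big(1+L^2\int_0^1\pi^2\Big)^{2n}=(1+L/n)^{2n}\le e^{2L}.$$

Hölder's inequality and Lemma 4(a) now give

$$P\{\widetilde W\ge0\text{ on }[0,k/n]\}\le e^2(Ck^{-1/4})^{1-1/L}\le Ck^{-1/4}.\qquad∎$$

**LEMMA 6.** *Let $0<h\le1$, let $k=nh$ be large, and let $\alpha\ge k^{-1/2}$. Put $M=\max_{\nu\le2n}\|T_\nu\|_h/n$. Then*

$$E[(k^{-1/2}+M)^2;F_n(h,\alpha)]\le C\alpha^{1/2}/k.$$

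*The same holds for $F_n^*$, with an additional factor $(\log k)^4$.*

PROOF. Write $(F,\Lambda)$ for $(F_n,1)$ or $(F_n^*,(\log k)^4)$. For $l\in\mathbb Z$ put $y_l=\min(2^lh,1)$. If $l\le0$, apply Lemma 4(a) or Lemma 5 with $2^l\alpha^{-2}$ in place of $k$. This gives

$$P(F(y_l,\alpha))\le C\Lambda2^{-l/4}\alpha^{1/2},$$

a bound which is trivial when $2^l\alpha^{-2}$ is not large. Let

$$V_l=\max_{\nu\le2n}\sup_{y_l\le x\le y_{l+1}}|T_\nu(x)-T_\nu(y_l)|,$$

so that $V_l=0$ when $y_l=1$. Then $M\le k^{-1}\sum_l\min(1,2^{-l})V_l$.

The event $F(h,\alpha)$ is contained in $F(\min(y_l,h),\alpha)\in\mathcal G_{y_l}$. By Lemma 2(b),

$$E[V_l^2;F(h,\alpha)]\le C\,2^lk\,\Lambda\alpha^{1/2}\max(1,2^{-l/4}).$$

Minkowski's inequality completes the proof, because $\sum_{l<0}2^{3l/8}+\sum_{l\ge0}2^{-l/2}$ is finite. ∎

Call $(n,h,\ell)$ *admissible* if $0<h\le1$, $k=nh$ is large, and $\ell$ is an affine function with

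$$\ell\ge m\text{ on }[0,1],\qquad\ell(h)=m(h),\qquad\ell(0)\le m(0)+\varepsilon,\quad\text{where }\varepsilon=k^{-1/2}.$$

Since $\ell-m$ is convex, we then have $0\le\ell-m\le\varepsilon$ on $[0,h]$. Put $g_\nu=m_\nu-\ell$.

**LEMMA 7.** *For admissible $(n,h,\ell)$ let*

$$H_\nu=\{g_\nu(0)\ge-2\varepsilon\}\cup\{g_\nu'(0+)\le3\varepsilon/h\}.$$

*Then $P(H_n)\le C\varepsilon^{1/2}$ and $P(\bigcup_{\nu=n}^{2n}H_\nu)\le C\varepsilon^{1/2}(\log k)^4$.*

PROOF. By Lemma 2(a) we may restrict attention to $h$-regular designs. Let $M$ be as in Lemma 6 with $h/3$ in place of $h$, and put $\theta=\varepsilon+M$. Lemma 1 with $\mu=m$ gives $g_\nu(h/3)\ge-A\theta$.

On either part of $H_\nu$, concavity now implies $g_\nu\ge-(A+2)\theta$ on $[0,h/3]$. A residual in that interval therefore exceeds the corresponding error by at most $(A+2)\theta$. By (2.1), the event $F_\nu(h/3,(A+2)\theta)$ occurs.

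Split according to the $i\ge0$ for which $2^i\varepsilon\le\theta<2^{i+1}\varepsilon$. Apply Chebyshev's inequality and Lemma 6 with $\alpha=(A+2)2^{i+1}\varepsilon$. The $i$th part has probability at most $C\Lambda4^{-i}(2^i\varepsilon)^{1/2}$, where $\Lambda=1$ for $H_n$ and $\Lambda=(\log k)^4$ for the union. Sum over $i$. ∎

For the converse we make the data follow $\ell$ closely, with just enough early surplus to prevent a knot.

**LEMMA 8.** *There is a constant $\delta>0$ such that, for admissible $(n,h,\ell)$, some event $G$ determined by the first $n$ observations satisfies $P(G)\ge c\varepsilon^{1/2}$ and*

$$G\subset\Big\{|g_n(0)|\le\frac\varepsilon2,\ \ |g_n'(0+)|\le\frac\varepsilon{2h},\ \ x_1\ge\frac1{2n}\Big\}\cap F_n(\delta^2h,0).$$

PROOF. Let $y=\delta^2h$ and $j=ny=\delta^2k$, where $\delta<\frac14$ is still to be fixed. Let $G_1$ be the event that the design is $y$-regular, $x_1\ge1/(2n)$, $F_n(y,-\frac12j^{-1/2})$ occurs, and

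$$T_n(y)\ge3\sqrt j,\qquad\sup_{x\le y}|T_n(x)|\le\lambda\sqrt j.$$

For large $j$, all the conditions but the last hold together with probability at least $cj^{-1/4}$. This follows from Lemmas 2(a) and 4(b), with Harris's inequality and the central limit theorem applied conditionally on the design. By Lemma 6, imposing the last condition removes probability at most $C\lambda^{-2}j^{-1/4}$. These constants do not depend on $\delta$. Fix $\lambda$ so that $P(G_1)\ge cj^{-1/4}$, and then set

$$\kappa=\frac1{4A(\lambda+2)},\qquad\delta=\frac{\kappa^3}3.$$

Let $\mu=\ell$ on $[0,h]$ and $\mu=m$ on $[h,1]$. This function is concave. Define $d_i$ and $D$ as in Lemma 1, and let

$$G_2=\{|D(x)-D(y)|\le\sqrt j\,\max(1,x/h)\text{ for }y\le x\le1\}.$$

We show that $G_2$ has probability at least $c$, given any $y$-regular design and the errors in $[0,y]$.

Let $U_l$ be the sum of the first $l$ errors to the right of $y$, and $B_l$ the corresponding sum of values of $\mu-m$. Prolong $U$ by independent errors and $B$ by zero increments. The increments of $B$ lie in $[0,k^{-1/2}]$ and vanish for $l>2k$. Since $N_n(x)\le2k\max(1,x/h)$, the event $G_2$ is implied by the two independent events

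$$\max_{l\le l_0}|U_l-B_l|\le\frac{\delta\sqrt k}2,\qquad\sup_{l>l_0}\frac{|U_l-U_{l_0}|}l\le\frac\delta{4\sqrt k}.$$

Here $l_0=\lceil Kk\rceil$ and $K=2+32\sigma^2/\delta^2$. The second event has probability at least $\frac12$ by the Hájek–Rényi inequality. For the first, the linear interpolation of $l/k\mapsto B_l/\sqrt k$ belongs to the compact family of $1$-Lipschitz functions on $[0,K+1]$ vanishing at $0$. Cover that family by finitely many balls of radius $\delta/4$. Donsker's theorem and the full support of Wiener measure give a uniform positive lower bound for large $k$.

Thus $G=G_1\cap G_2$ has probability at least $c\varepsilon^{1/2}$. Assume from now on that it occurs. On $[0,y]$ we have $|D-T_n|\le2j\varepsilon\le\sqrt j$. Hence

$$D\ge\sqrt j\ \text{ on }[y,h],\qquad\|D\|_h\le n\theta,\quad\text{where }\theta=(\lambda+2)\delta\varepsilon.$$

Lemma 1 gives $g_n\le A\theta=\delta\varepsilon/(4\kappa)$. For $x\le h$ it follows that

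$$R(x)\ge Q(x):=\sum(d_i-A\theta)(x-x_i)^+.$$

Since $\varepsilon+A\theta<\varepsilon/(2\delta)=\frac12j^{-1/2}$, the definition of $G_1$ implies $Q>0$ on $(x_1,y]$. For $y\le x\le\kappa h$ the right derivative of $Q$ is

$$D(x)-A\theta N_n(x)\ge\sqrt j-2\kappa kA\theta=\sqrt j/2.$$

So $R>0$ on $(x_1,\kappa h]$. By (2.1) there is no knot in that interval, and $g_n$ is affine on $[0,\kappa h]$.

Finally, apply Lemma 1 with $\kappa h$ and $\theta/\kappa$ in place of $h$ and $\theta$. It gives $|g_n|\le A\theta/\kappa$ at $\kappa h/3$ and at $2\kappa h/3$. Therefore

$$|g_n(0)|\le\frac{3A\theta}\kappa\le\frac\varepsilon2,\qquad|g_n'(0+)|\le\frac{6A\theta}{\kappa^2h}=\frac\varepsilon{2h}.\qquad∎$$

**LEMMA 9.** *Suppose an admissible triple with $n=2^r$ and $k=k_r$ is given for every $r$ from some point on. Let $G^{(r)}$ be the corresponding event of Lemma 8. If $\sum k_r^{-1/4}=\infty$, then $P\{G^{(r)}\text{ i.o.}\}>0$.*

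PROOF. Let $q<r$. On $G^{(q)}$ the first $2^q$ points are all at least $2^{-q-1}$. On $G^{(q)}\cap G^{(r)}$, the function $W(\cdot;0)$ formed from the other $2^r-2^q$ observations is therefore nonnegative up to $\min(\delta^2k_r2^{-r},2^{-q-1})$. Those observations are independent of $G^{(q)}$. Lemmas 4(a) and 8 give

$$P(G^{(q)}\cap G^{(r)})\le CP(G^{(q)})\big[P(G^{(r)})+2^{-(r-q)/4}\big].$$

Since $\sum P(G^{(r)})=\infty$, the Kochen–Stone lemma [8] yields

$$P\{G^{(r)}\text{ i.o.}\}\ge\limsup_s\frac{[\sum_{r\le s}P(G^{(r)})]^2}{\sum_{q,r\le s}P(G^{(q)}\cap G^{(r)})}>0.\qquad∎$$

Choose $\varepsilon_0$ so that every $k\ge\varepsilon_0^{-2}$ is large enough for Lemmas 7 and 8.

**LEMMA 10.** *The sequence $\varepsilon_n$ decreases to zero, and when $\varepsilon_n<1$,*

$$\rho(1/n)\le\varepsilon_n\le\rho(n^{-1/2})+n^{-1/4}.\tag{3.5}$$

*If $\varepsilon_n\le\varepsilon\le\varepsilon_0$, there is an admissible triple with $h=1/(n\varepsilon^2)$. When $\varepsilon=\varepsilon_n$ we may take $\ell(0)=m(0)+\varepsilon_n$.*

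PROOF. By concavity $\rho$ is nonnegative, nondecreasing and right continuous, and

$$\rho(h)\le2m(h)-m(2h)-m(0)\qquad(h\le\tfrac12).\tag{3.6}$$

Thus $\rho(0+)=0$. Set $\rho(1)=\infty$. The supporting lines at $h$ realize every finite value of $\ell(0)-m(0)$ in $[\rho(h-),\rho(h)]$. By (1.2),

$$\rho(h_n-)\le\varepsilon_n\le\rho(h_n),\qquad\rho(h)<(nh)^{-1/2}\ \text{ for }h<h_n.$$

This provides the required lines. It also gives the first half of (3.5), since $1/n<h_n$. For the second half, consider separately $h_n\le n^{-1/2}$ and $h_n>n^{-1/2}$. That argument works for every $n\ge2$, so $\varepsilon_n\to0$.

Finally $h_{n+1}\le h_n$. If they are equal, then $\varepsilon_{n+1}<\varepsilon_n$. Otherwise $\varepsilon_{n+1}\le\rho(h_{n+1})\le\rho(h_n-)\le\varepsilon_n$. ∎

PROOF OF THEOREM 1. Take the triple of Lemma 10 with $\varepsilon=\max(a,\varepsilon_n)$. If $m_n(0)\ge m(0)-a$, then $g_n(0)\ge-2\varepsilon$, so Lemma 7 gives the upper bound.

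On the event $G$ of Lemma 8 we have $m_n(0)\ge\ell(0)-\varepsilon/2$. The right side equals $m(0)+\varepsilon_n/2$ if $a\le\varepsilon_n$, and is at least $m(0)-a/2$ if $a>\varepsilon_n$. In both cases $m_n(0)>m(0)-a$, which gives the lower bound. ∎

PROOF OF THEOREM 2. For (a) we may replace $a_n$ by $\min(a_n,\varepsilon_0)$. For $n=2^r$, with $r$ sufficiently large, use the triple from the preceding proof with $a=a_n$. Cauchy condensation gives $\sum k_r^{-1/4}=\infty$. By Lemma 9 the event in (a) has positive probability. It is invariant under finite permutations of the pairs $(t_i,Z_i)$, so it has probability one by the Hewitt–Savage law.

In (b) necessarily $a_n\to0$. For $n=2^r$ take $\varepsilon=\max(a_n,\varepsilon_n,r^{-4})$, so that $\log k\le8\log r$. For sufficiently large $r$, Lemmas 10 and 7 give

$$P\{m_\nu(0)\ge m(0)-a_\nu\text{ for some }\nu\in[n,2n]\}\le C[(a_n+\varepsilon_n)^{1/2}+r^{-2}](\log r)^4.$$

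These bounds are summable in $r$, again by condensation. The Borel–Cantelli lemma finishes the proof. ∎

## 4. Derivatives

When $m'(0+)$ is finite, the second inequality in (1.1) holds with a margin of nearly $n$.

**COROLLARY 1.** *Suppose $m'(0+)<\infty$. There is $n_0$, depending on $m$, such that for $n\ge n_0$ and $1\le s\le\varepsilon_0^3n$,*

$$c(s/n)^{1/6}\le P\{m_n'(0+)\le m'(0+)+s\}\le C(s/n)^{1/6}.$$

PROOF. Put $\varepsilon=(s/n)^{1/3}$ and $h=1/(n\varepsilon^2)=\varepsilon/s\le n^{-1/3}$. Let $\ell$ be the right tangent at $h$. For $n\ge n_0$ we have $0\le m'(0+)-\ell'\le1$. Hence $\rho(h)\le h\le\varepsilon$, and the triple is admissible. The event in question contains the event $G$ of Lemma 8. It is contained in the event $H_n$ of Lemma 7, because $s+1\le3\varepsilon/h$. ∎

**COROLLARY 2.** *Suppose $m'(0+)<\infty$. Then*

$$P\{m_n'(0+)>n(\log n)^{-\gamma}\text{ for all large }n\}=\begin{cases}1,&\gamma>6,\\0,&\gamma\le6.\end{cases}$$

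*In particular $m_n'(0+)\to\infty$ almost surely.*

PROOF. It suffices to treat $\gamma\ge6$. For $n=2^r$ put $\varepsilon=(\log n)^{-\gamma/3}$ and $h=1/(n\varepsilon^2)$, and let $\ell$ be the right tangent at $h$. The triple is eventually admissible. Moreover $\ell'\to m'(0+)$, while $\varepsilon/h=n(\log n)^{-\gamma}\to\infty$.

For sufficiently large $r$ and $\nu\in[n,2n]$, the inequality $m_\nu'(0+)\le\nu(\log\nu)^{-\gamma}$ implies $g_\nu'(0+)\le3\varepsilon/h$. By Lemma 7 this happens for some such $\nu$ with probability $O(r^{-\gamma/6}(\log r)^4)$, which is summable if $\gamma>6$.

If $\gamma=6$, then $\sum k_r^{-1/4}=\infty$, and $G^{(r)}$ eventually implies $m_n'(0+)\le n(\log n)^{-6}$. Apply Lemma 9 and the Hewitt–Savage law. ∎

Since the errors in the end slopes eventually have known signs, the upper bound in (1.1) survives unlimited extrapolation.

**COROLLARY 3.** *Let $m$ be concave and Lipschitz on the whole line, with the design still uniform on $[0,1]$. Prolong the outer segments of $m_n$ indefinitely. Then almost surely $m_n<m$ outside $(0,1)$ for all large $n$, and*

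$$\limsup_n\sup_{t\in\mathbb R}[m_n(t)-m(t)]\le0.$$

PROOF. By (1.3) and Corollary 2, eventually $m_n(0)<m(0)$ and $m_n'(0+)$ exceeds the Lipschitz constant of $m$. Then $m_n<m$ on $(-\infty,0]$. Reflection deals with $[1,\infty)$, and (1.1) with $[0,1]$. ∎

## 5. Concluding remarks

We first verify (1.3) and (1.4). If $m$ is Hölder continuous at $0$, then (3.5) and (3.6) bound $\varepsilon_n$ by a multiple of a negative power of $n$. Theorem 2 with $a_n=(\log n)^{-\gamma}$, $\gamma\ge2$, gives (1.3), and smaller $\gamma$ follow by inclusion.

For (1.4) put $u=\gamma+1-\log t\ge\gamma+1$. Then

$$m''(t)=\gamma u^{-\gamma-2}(\gamma+1-u)/t^2\le0,\qquad\rho(t)=u^{-\gamma}(1-\gamma/u).$$

So (A1) holds, and $\varepsilon_n$ has order $(\log n)^{-\gamma}$ by (3.5). Apply Theorem 2 with $a_n=0$.

For every $m$, Theorem 2(a) with constant $a_n$, combined with (1.1), shows that $\limsup[m_n(0)-m(0)]=0$ almost surely. The bound of [7] is thus attained at the endpoint itself, and only a vanishing margin such as (1.3) can be added to it. By Fubini's theorem, each of our almost sure conclusions holds for almost every fixed sequence $t_1,t_2,\dots$. The examples therefore lie within the model of [7].

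The argument uses more about the design than [7] does, since Lemma 3 relies on identically distributed spacings. Theorem 1 and Corollary 1 also hold for the points $x_i=i/(n+1)$: take $\eta_i=1$, keep only $\nu=n$, and omit Lemmas 5 and 9. We make no claim for other designs, or for errors whose law varies with $t$.

Theorem 2 is not a complete integral test. Its two series differ by the factor $(\log\log n)^4$, which comes from Lemma 5, and we have not determined the correct factor. This gap does not affect Theorem 1, Corollary 1, or the critical exponents $2$ and $6$.
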